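# A SHORT PROOF OF THE EXACT EXPRESSIVITY OF NEURAL DESCRIPTION LOGIC MACHINES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof that Neural Description Logic Machines (NDLMs) define exactly the concepts and roles of the description logic $\mathcal D$, uniformly over all finite interpretations. The main direction, from networks to formulas, rests on one invariant: every channel of the network is a function of the truth values of finitely many formulas. Feed-forward modules preserve this invariant by composition, and a single identity covers all the aggregations. The proof needs no types, bisimulations, or characteristic formulas, and no separate induction for finiteness. In the other direction, $d+1$ layers suffice for a formula of operator depth $d$.

## 1 INTRODUCTION

A basic question about an architecture for learning relations is which relations it can represent. For NDLMs, the answer is Theorem 6.1 of Anonymous (2027): they are the relations definable in a description logic $\mathcal D$ with Boolean role operations, inverse, and composition.

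Translating formulas into networks is routine, as the architecture has a module for each constructor. The converse is the substance of the theorem. A network computes with real numbers of either sign, and one finite formula has to match it on interpretations of every size. The original proof classifies objects and pairs by everything that any network could observe about them, and then describes each class by a formula. Proofs for related architectures either do the same, or first enumerate the vectors that each layer can produce and then describe each vector.

Our purpose is to remove these preparations. We write each channel as $h(F_1,\dots,F_m)$, where the $F_i$ are formulas and $h$ is an arbitrary table of real numbers. The table absorbs all the arithmetic and is never inspected. What is left to check is that aggregation preserves this form, which is Equation (3) below.

## 2 THE TASK: COMPARING NETWORKS AND FORMULAS

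Fix a finite signature of primitive concepts $A$ and primitive roles $P$. An *interpretation* $\mathcal I$ consists of a finite nonempty domain $\Delta$ and sets $A^{\mathcal I}\subseteq\Delta$ and $P^{\mathcal I}\subseteq\Delta^2$.

A *channel* $u$ of arity $k\in\{1,2\}$ assigns a function $u^{\mathcal I}:\Delta^k\to\mathbb R$ to every interpretation. Equations between channels are meant in all interpretations at once, so we usually omit $\mathcal I$. The *values* of a channel are the numbers it takes in some interpretation. For channels of equal arity, $h(u_1,\dots,u_m)$ is formed entry by entry, with the same $h$ in every interpretation.

We identify a formula with the channel that is $1$ where the formula holds and $0$ elsewhere. The task is to compare these channels with those computed by networks.

## 3 RELATED WORK

**Type-based proofs.** Anonymous (2027, Appendix D.3) refines two equivalence relations per layer using five neighborhood signatures, and constructs a characteristic formula for each signature. One induction treats a fixed interpretation, and a second makes the result uniform.[^1] Graph neural networks (GNNs) with max aggregation have an analogous characterization by modal logic (Schönherr & Lutz, 2025). The argument in the survey of Kuusisto & Lutz (2026, Section 4.1) rests on three facts: networks are invariant under bounded bisimulation, this relation has finitely many classes, and each class has a characteristic formula. Bonet (2026) also translates bounded-depth networks through types. For NDLMs, each of the three facts has to be established for a suitable notion of type on objects and pairs. We use none of them.

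**Value-based proofs.** The closest argument to ours is that of Schönherr et al. (2026, Lemma 26) for deep homomorphism networks with max aggregation. A first induction shows that each layer produces finitely many vectors. A second constructs a formula for each vector, by considering the sets of vector labelings that the matches of a pattern can realize. Yang et al. (2024) likewise prove finiteness first and translate afterwards, for hard-attention transformers. The idea of naming finitely many values by formulas thus belongs to earlier work. Our simplification is the choice of invariant. Finiteness and definability both follow from it immediately, the feed-forward step constructs no formula, and aggregation is handled for two scalar channels at a time.

**Other ingredients.** Decomposing a real-valued relation into level sets is classical for fuzzy relations (Zadeh, 1971). Real-valued case distinctions over quantifier-free formulas serve as a normal form in Koponen & Weitkämper (2021). Our lower bound is the usual construction with one channel per subformula (Barceló et al., 2020), using the operator translations of Anonymous (2027). We only add channels for the negated subformulas, which saves layers.

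[^1]: The concept signatures there record outgoing pairs, whereas role reduction aggregates over incoming ones, so the incoming pairs must be added to the signatures. The theorem is unaffected.

## 4 ARCHITECTURE

We recall the logic and the networks of Anonymous (2027). As in the original theorem, the optional transitive closure module is excluded.

### 4.1 THE DESCRIPTION LOGIC

The *formulas* of $\mathcal D$ are the concepts $C,D$, of arity one, and the roles $R,S$, of arity two:

$$
\begin{aligned}
C &::= A \mid \top \mid \bot \mid \neg C \mid C\sqcap D \mid C\sqcup D \mid \exists R.C \mid \forall R.C,\\
R &::= P \mid \top_R \mid \bot_R \mid id \mid \neg R \mid R\sqcap S \mid R\sqcup S \mid R^- \mid R\circ S \mid C\triangleright R .
\end{aligned}
$$

The Boolean constants and connectives have their usual meaning, and $id$ is equality. The remaining constructors are interpreted by

$$
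\begin{aligned}
(\exists R.C)(x)&\iff \exists z\,\big(R(x,z)\wedge C(z)\big), & R^-(x,y)&\iff R(y,x),\\
(\forall R.C)(x)&\iff \neg\exists z\,\big(R(x,z)\wedge\neg C(z)\big), & (C\triangleright R)(x,y)&\iff C(x)\wedge R(x,y),\\
(R\circ S)(x,y)&\iff \exists z\,\big(R(x,z)\wedge S(z,y)\big).
\end{aligned}
$$

The *operator depth* of a formula is the height of its syntax tree, with single symbols having depth $0$.

### 4.2 LAYERS

For binary channels $u,v$, a unary channel $w$, and $\alpha\in\{\min,\max\}$, let

$$
\begin{aligned}
(u\star_\alpha v)(x,y)&=\alpha\{u(x,z)\,v(z,y)\mid z\in\Delta\}, & \mathrm{RT}(u)(x,y)&=u(y,x),\\
(u\star_\alpha w)(x)&=\alpha\{u(x,z)\,w(z)\mid z\in\Delta\}, & \mathrm{CE}(w)(x,y)&=w(x).
\end{aligned}\tag{1}
$$

A *layer* receives finitely many channels. For all $u,v,w$ among them and both choices of $\alpha$, it forms the following *intermediate channels*, where $\top$ is the all-ones unary channel.

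- **Unary:** the copy $w$, the role quantification $u\star_\alpha w$, and the role reduction $\mathrm{RT}(u)\star_\alpha\top$.
- **Binary:** the copy $u$, the role composition $u\star_\alpha v$, the role transpose $\mathrm{RT}(u)$, and the concept extension $\mathrm{CE}(w)$.

Each output of the layer is a fixed function, computed by a feed-forward network (FFN), applied entry by entry to the intermediate channels of one arity.

An *NDLM* is a finite sequence of layers. Its inputs are the primitive concepts, the primitive roles, and $id$. We consider NDLMs whose last layer has a single output channel.

## 5 EXPRESSIVITY

The lower bound is stated under the same assumption as in Anonymous (2027): the FFNs can compute the required Boolean functions exactly on Boolean inputs. We need only constants, copies, binary conjunction and disjunction, and their negations. An affine map followed by clipping to $[0,1]$ computes each of these, for example. In the upper bound, the FFNs may be arbitrary functions.

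**Theorem 5.1** (Exact expressivity of NDLMs; Anonymous, 2027, Theorem 6.1)**.** Let $k\in\{1,2\}$.

(*Lower bound*) For every formula $F\in\mathcal D$ of arity $k$ and operator depth $d$, there is an NDLM with $d+1$ layers whose output, in every interpretation $\mathcal I$, is $1$ on $F^{\mathcal I}$ and $0$ on $\Delta^k\setminus F^{\mathcal I}$.

(*Upper bound*) For every NDLM with output channel $f$ of arity $k$ and every $\tau\in\mathbb R$, there is a formula $F\in\mathcal D$ such that, in every interpretation $\mathcal I$,

$$F^{\mathcal I}=\{x\in\Delta^k\mid f^{\mathcal I}(x)\ge\tau\}.$$

For $d\ge1$, this includes the original bound of $2d$ layers. For $d=0$, the network consists of its output layer alone.

### 5.1 LOWER BOUND

*Proof.* On Boolean values, a product is a conjunction and a maximum over $z$ is an existential quantifier. This gives the identities in Table 1.

Table 1: Each constructor as a Boolean function of intermediate channels.

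| Formula | Expression |
|---|---|
| $\neg G,\quad G\sqcap H,\quad G\sqcup H$ | $1-G,\quad G\wedge H,\quad G\vee H$ |
| $\exists R.C$ | $R\star_{\max}C$ |
| $\forall R.C$ | $1-(R\star_{\max}\neg C)$ |
| $R\circ S$ | $R\star_{\max}S$ |
| $R^-$ | $\mathrm{RT}(R)$ |
| $C\triangleright R$ | $\mathrm{CE}(C)\wedge R$ |

For $\ell=0,\dots,d$, let layer $\ell+1$ output $G$ and $\neg G$ for every subformula $G$ of $F$ of depth at most $\ell$. The first layer can do this, since each such $G$ is an input or a constant. For $\ell\ge1$, the layer copies the channels already computed, and obtains the subformulas of depth $\ell$ and their negations from Table 1. In the last layer, keep only $F$. If equal hidden widths are required, pad with constant channels. ∎

### 5.2 UPPER BOUND

*Proof.* Call a channel $u$ *tabular* if

$$u=h(F_1,\dots,F_m)$$

for some formulas $F_1,\dots,F_m\in\mathcal D$ of the same arity as $u$ and some function $h:\{0,1\}^m\to\mathbb R$. Such a channel has at most $2^m$ values. Moreover, for every $X\subseteq\mathbb R$, the disjunctive normal form

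$$
[u\in X]\;:=\;\bigvee_{e\,:\,h(e)\in X}\Big(\bigwedge_{i\,:\,e_i=1}F_i\;\wedge\bigwedge_{i\,:\,e_i=0}\neg F_i\Big)\tag{2}
$$

holds exactly where the value of $u$ lies in $X$. It is a formula of $\mathcal D$ when $\vee,\wedge$ are read as $\sqcup,\sqcap$, and empty disjunctions and conjunctions as bottom and top. So it suffices to show that $f$ is tabular, and to take $F=[f\ge\tau]$.

The inputs and $\top$ are formulas, hence tabular. The output $f$ is obtained from them by finitely many operations of the following three kinds, and each kind preserves tabularity.

**FFNs.** An entrywise function of tabular channels is a function of all their formulas taken together.

**Transpose and extension.** These operations only reindex entries, so they commute with $h$:

$$
\begin{aligned}
\mathrm{RT}\big(h(R_1,\dots,R_m)\big)&=h(R_1^-,\dots,R_m^-),\\
\mathrm{CE}\big(h(C_1,\dots,C_m)\big)&=h(C_1\triangleright\top_R,\dots,C_m\triangleright\top_R).
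\end{aligned}
$$

**Products.** Let $u,v$ be tabular and binary, and let $a$ and $b$ range over their respective values. The role $[u=a]\circ[v=b]$ holds at $(x,y)$ exactly when some $z$ has $u(x,z)=a$ and $v(z,y)=b$. Therefore

$$
(u\star_\alpha v)(x,y)\;=\;\alpha\big\{\,ab\;\big|\;[u=a]\circ[v=b]\text{ holds at }(x,y)\,\big\},\tag{3}
$$

since both sides apply $\alpha$ to the same set of numbers. The right side is a fixed function of the truth values of finitely many roles, so $u\star_\alpha v$ is tabular. (The roles are never all false, as $\Delta\neq\emptyset$, and we set that entry of the table to $0$.) For unary $v$, drop $y$ and use the concepts $\exists[u=a].[v=b]$ in place of the roles. ∎

**Example.** The channel $u=2P-1$ has the values $1$ and $-1$, taken on $P$ and $\neg P$. By (3), $u\star_{\max}u$ equals $1$ on $(P\circ P)\sqcup(\neg P\circ\neg P)$ and $-1$ elsewhere. Negative values need no separate treatment.

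**Remark.** The invariant is exact. Given $h(F_1,\dots,F_m)$, run the lower-bound construction for all the $F_i$ in parallel and apply $h$ in one more layer. With arbitrary functions as FFNs, the real-valued outputs of NDLMs are thus precisely the tabular channels.

## 6 CONCLUSIONS

We have reproved the exact expressivity of NDLMs from the definitions, for concepts and roles, arbitrary real weights and thresholds, and all finite interpretations at once. The upper bound needs only disjunctive normal form and Equation (3). It uses no property of multiplication, and no property of $\min$ and $\max$ except that they are functions of a set. It therefore holds unchanged for any binary function in place of the product and any aggregator that ignores order and multiplicity. Appendix A, which the proof does not need, bounds the size of the equivalent formula.

## A COMPLEXITY DETAILS

The bound on the number of types in Anonymous (2027, Proposition D.2) is a tower of exponentials whose height grows with the number of layers. Equation (3) leads to a doubly exponential bound on the formula itself.

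**Proposition A.1** (Formula size)**.** If the NDLM has $L$ layers, each with at most $q\ge1$ intermediate channels of each arity, then the formula in the upper bound can be chosen of size $2^{O((2q)^L)}$.

*Proof.* Let $s_\ell=2^{(2q)^\ell}$. The inputs have at most $s_0=2$ values. If each channel after layer $\ell$ has at most $s_\ell$ values, then each intermediate channel of the next layer has at most $s_\ell^2$, and each output of that layer has at most $s_\ell^{2q}=s_{\ell+1}$.

Let $n_\ell$ be the least number such that every condition $u\in X$, for $u$ a channel after layer $\ell$, has a defining formula of size at most $n_\ell$. Thus $n_0=O(1)$. By (3), the condition $u\star_{\max}v=t$ is defined by

$$
\Big(\bigvee_{ab=t}[u=a]\circ[v=b]\Big)\wedge\neg\Big(\bigvee_{ab>t}[u=a]\circ[v=b]\Big).
$$

For $\min$, replace $>$ by $<$. For unary $v$, replace composition by existential restriction. The conditions $\mathrm{RT}(u)=t$ and $\mathrm{CE}(w)=t$ are defined by $[u=t]^-$ and $[w=t]\triangleright\top_R$. Using shortest formulas for the bracketed conditions, each value of an intermediate channel is defined by a formula of size $O(s_\ell^2n_\ell)$.

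A condition on an FFN output is a disjunction, over at most $s_{\ell+1}$ input vectors, of conjunctions of at most $q$ such formulas. Hence $n_{\ell+1}=O(q\,s_{\ell+1}s_\ell^2\,n_\ell)=O(s_{\ell+1}^3n_\ell)$, and

$$\log_2 n_L\le O(L)+3\sum_{\ell=1}^{L}(2q)^\ell=O\big((2q)^L\big).\qquad∎$$
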